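# Poisson Samples Are Near-Optimal in Every Dimension for Random Fields with Convex Spectra

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a stationary random field on $\mathbb R^d$ with spectral density $f$, let $\tau(s)$ be the least power lying outside a frequency set of volume $s$. No stationary sampling design of intensity $\nu$, independent of the field, permits linear reconstruction with mean squared error below $\tau(\nu)$. We prove that if the superlevel sets of $f$ are convex, Poisson samples attain $C\tau(c\nu)$, where $c$ and $C$ are absolute constants. There is no logarithmic oversampling, and no dependence on the dimension or on how fast $f$ decays. The same holds for space-time fields with a flat temporal band and an arbitrary spatial spectrum. An example shows that necessarily $c\le4/\pi^2$. Lattice designs satisfy no such dimension-free bound.

KEY WORDS AND PHRASES: random field, Poisson samples, state estimation, kriging, random Fourier matrix, matrix concentration

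AMS SUBJECT CLASSIFICATIONS: 60G60, 60G55, 62M20, 60B20, 94A20

## 1. Introduction.

This paper asks how far the linear state estimators of Karr (1985) can be improved. For a broad class of spectra we determine the answer up to absolute constants.

Write $e(s)=e^{2\pi is}$. Let $Y$ be a real, measurable, mean zero, $L^2$-stationary random field on $\mathbb R^d$ with covariance function
$$R(x)=\int e(\xi\cdot x)f(\xi)\,d\xi .$$
It is observed at the points $X_j$ of an independent stationary point process $N$ of intensity $\nu$, possibly with uncorrelated measurement errors of variance $\sigma^2$. The least mean squared error of a linear estimator of $Y(0)$ is
$$(1.1)\qquad D(N,\sigma)=E\inf_w\Big\{\int\Big|1-\sum w_je(\xi\cdot X_j)\Big|^2f(\xi)\,d\xi+\sigma^2\sum w_j^2\Big\}.$$
The infimum is over finitely supported real weights, which may depend on all the locations. If $Y$ and the errors are Gaussian, nonlinear estimators do no better. When $N$ is Poisson we write $D_\nu(\sigma)$, and $D_\nu=D_\nu(0)$.

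With $f^*$ the decreasing rearrangement of $f$, put $\tau(s)=\int_s^\infty f^*$. Our principal conclusion is that if the sets $\{f>u\}$ are convex, then
$$(1.2)\qquad \tau(\nu)\le D_\nu\le C\,\tau(c\nu)\qquad(\nu>0)$$
with absolute constants $c,C>0$. The lower bound holds for every design. Thus a Poisson design, chosen with no knowledge of $f$, comes within a constant factor of the best design having a fixed fraction of its intensity. By contrast, Karr's estimators (his equation (5.1)) weight each observation without regard to the other locations, and their error never decreases faster than $1/\nu$.

The lower bound is in essence that of Landau (1967) and Micchelli/Wahba (1981). The new part is the upper bound, whose closest antecedents concern least squares from random points.

- Independent samples suffice after logarithmic oversampling (Gröchenig/Pötscher/Rauhut, 2007; Cohen/Davenport/Leviatan, 2013; Avron et al., 2019).
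- The logarithm has been removed for specially constructed dependent designs (Cohen/Dolbeault, 2022) and for polynomially decaying spectra (Krieg, 2019; Krieg/Sonnleitner, 2024).
- It has also been removed under a small-ball hypothesis (Mourtada, 2022), which trigonometric polynomials do not satisfy uniformly.

I know of no published bound like (1.2) that is uniform in the decay of $f$ and in $d$. The difficulty is that Poisson samples have arbitrarily large holes and admit no uniform sampling inequality (Bass/Gröchenig, 2010). One must therefore control how rare the very small eigenvalues of the sampling matrix are. Nordio/Chiasserini/Viterbo (2007) observed a power law for these eigenvalues numerically when $d=1$.

Section 2 gives the lower bounds and Section 3 states the upper bound. Section 4 contains two lemmas on random matrices, which Section 5 uses to bound the number of small eigenvalues. The estimators are constructed in Section 6. Throughout, $|\cdot|$ denotes Lebesgue measure or cardinality, and $C$ denotes absolute constants, which are large and have not been optimized.

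## 2. Lower bounds.

**(2.1) PROPOSITION.**

a) If $N$ is Poisson and $h$ is deterministic, bounded and compactly supported, then
$$E\Big[\Big(Y(0)-\int hY\,dN\Big)^2\Big]\ge\int\frac{R(0)f}{R(0)+\nu f}.$$

b) For every stationary design of intensity $\nu$, $D(N,0)\ge\tau(\nu)$.

PROOF. a) By the second moment formula for Poisson processes, the error equals $\int\{|1-\nu\hat h|^2f+\nu R(0)|\hat h|^2\}$. Minimize the integrand pointwise.

b) Let $u=f^*(\nu)$, which we may assume positive. Replacing $f$ by $f_u=\min(f,u)$ can only decrease (1.1). In $L^2(f_u)$ put $e_x(\xi)=e(\xi\cdot x)$. By Plancherel's theorem, $\int|\langle e_x,g\rangle|^2dx\le u$ for every unit vector $g$. Hence $\int\|Pe_x\|^2dx\le u\operatorname{rank}P$ for every orthogonal projection $P$.

Let $P_x$ project on the span of the $e_{X_j}$ with $|X_j-x|\le a$. For a cube $K$ with $a$-neighborhood $K^a$, stationarity gives
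$$|K|\,E\|P_0e_0\|^2=E\int_K\|P_xe_x\|^2dx\le u\nu|K^a|.$$
Let $K\uparrow\mathbb R^d$ and then $a\to\infty$. This yields $D(N,0)\ge\int f_u-u\nu=\tau(\nu)$. $\square$

Multiplied by $\nu$, the bound in a) increases to $R(0)|\{f>0\}|$. The next example shows how much is gained by letting the weights depend on the configuration, and also that the gain has a limit.

**(2.2) EXAMPLE.** Let $d=1$ and $R(x)=\operatorname{sech}x$. Then $f(\xi)=\pi\operatorname{sech}(\pi^2\xi)$ and $\tau(s)=\frac4\pi\arctan e^{-\pi^2s/2}$. Cauchy's determinant formula gives
$$\det[R(x_i-x_j)]=\prod_{i<j}\tanh^2(x_i-x_j).$$
The infimum in (1.1) is therefore $\prod\tanh^2X_j$, and
$$D_\nu=\exp\Big(-\nu\int\operatorname{sech}^2\Big)=e^{-2\nu}.$$
Consequently (1.2) is false for every $c>4/\pi^2$, whatever the value of $C$. $\square$

## 3. Attainment of the bound.

Call $S\subset\mathbb R^d$ a *band* if, after a rotation and up to a null set,
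$$S=\{(\xi_1,\xi'):\ \xi'\in\Xi,\ \ b(\xi')\le\xi_1\le b(\xi')+\ell(\xi')\},$$
where $\Xi\subset\mathbb R^{d-1}$, $b$ and $\ell\ge0$ are Borel and
$$\|S\|=\Big(|\Xi|\int_\Xi\ell^2\Big)^{1/2}<\infty .$$
For $d=1$ a band is an interval and $\|S\|$ is its length. If $\ell$ is constant then $\|S\|=|S|$, however irregular $\Xi$ and $b$ may be.

If $S$ is convex then $\ell$ is concave on the convex set $\Xi$. For nonnegative concave functions, the inequality of Berwald (1947) states that
$$|\Xi|\int\ell^2\le\frac{2d}{d+1}\Big(\int\ell\Big)^2 .$$
Thus $\|S\|\le\sqrt2\,|S|$ for convex $S$.

**(3.1) THEOREM.** There are absolute constants $C_1,C_2$ such that for every $d$, every spectral density $f$, every band $S$ and every $\nu\ge C_1\|S\|$,
$$D_\nu(\sigma)\le C_2\Big\{\int_{S^c}f+\Big(\|S\|\int_{S^c}f^2\Big)^{1/2}+\frac{\sigma^2\|S\|}{\nu}\Big\}.$$

The proof occupies Sections 4–6. No assumption is made on the shape of $f$, either inside or outside $S$.

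**(3.2) COROLLARY.** The bounds (1.2) hold with absolute constants if either

a) every set $\{f>u\}$ is convex, or

b) $f(\xi)=1\{|\xi_1-b(\xi')|\le W\}f_0(\xi')$, with $W>0$ and with $b$ and $f_0$ Borel.

PROOF. Let $s=\nu/(\sqrt2C_1)$, $u=f^*(s)$ and $S=\{f>u\}$. Then $|S|\le s$, and in either case $S$ is a band with $\|S\|\le\sqrt2s$. Since $us\le2\tau(s/2)$,
$$\int_{S^c}f\le\tau(s)+us\le3\tau(s/2),\qquad \|S\|\int_{S^c}f^2\le\sqrt2\,su\int_{S^c}f\le9\tau(s/2)^2 .$$
Apply (3.1) and (2.1). $\square$

Case a) includes all log-concave spectral densities and all radially decreasing ones, in particular the Gaussian and Matérn families.

Regular sampling has no corresponding property. A uniformly shifted lattice with dual lattice $\Gamma$ has error
$$\int f(\xi)\Big(1-\frac{f(\xi)}{\sum_{\gamma\in\Gamma}f(\xi+\gamma)}\Big)d\xi$$
(Künsch/Agrell/Hamprecht, 2005). If $f$ is constant on a ball $S$ and zero elsewhere, this vanishes only when the balls $S+\gamma$ form a packing. Packings of balls have density at most $2^{-(0.599+o(1))d}$ (Kabatiansky/Levenshtein, 1978). A lattice therefore needs $\nu\ge2^{(0.599+o(1))d}|S|$ to reconstruct such a field. Poisson samples do so, stably under measurement error, once $\nu\ge\sqrt2C_1|S|$.

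Whether (1.2) holds for every spectral density is not settled here.

## 4. Random sampling matrices.

Let $\eta_n$ be a Poisson process of intensity $n$ on the torus $\mathbb R^d/\mathbb Z^d$. For finite $A\subset\mathbb Z^d$, identify $g\in\mathbb C^A$ with the polynomial $g(x)=\sum g_ae(a\cdot x)=v_x^*g$, and put
$$T_A(\eta)=\sum_{x\in\eta}v_xv_x^* .$$
Write $g_B$ for the restriction of the coefficients to $B$, and $\mathcal N(M,\mu)$ for the number of eigenvalues of $M$ not exceeding $\mu$.

Translating $\eta$ conjugates $T_A(\eta)$ by a diagonal unitary matrix. Any matrix function of $\eta_n$ that transforms in this way has diagonal expectation.

The Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$, applied one point at a time, gives
$$E\operatorname{tr}e^{sT_A(\eta_n)}\le|A|\exp\{n(e^{s|A|}-1)/|A|\}$$
(Ahlswede/Winter, 2002; Tropp, 2012). Taking $s=\mp1/|A|$, the expected numbers of eigenvalues at most $n/2$, and above $un$, are bounded respectively by
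$$(4.1)\qquad |A|e^{-n/(8|A|)}\quad\text{and}\quad|A|e^{-(u-2)n/|A|}.$$
The same method applies to nonlinear monotone functions if one compares two intensities.

**(4.2) LEMMA.** Let $F$ be a bounded measurable map from finite configurations to Hermitian $k\times k$ matrices, with
$$0\le F(\eta)-F(\eta+x)\le I/m$$
for all $\eta$ and $x$. If $n\ge2n'>0$ and $\theta=mn/(2n')$, then
$$E\operatorname{tr}\exp\big\{\theta\big(F(\eta_n)-EF(\eta_{n'})\big)\big\}\le k .$$

PROOF. For $0\le s\le1$ let $\Phi_s(\eta)=EF(\eta+\eta_{(1-s)n'})$ and $J_x=\Phi_s(\eta)-\Phi_s(\eta+x)$. Then $0\le J_x\le I/m$ and $\partial_s\Phi_s(\eta)=n'\int J_x\,dx$. Evaluate at $\eta=\eta_{sn}$ and put $H_s=\theta(\Phi_s(\eta)-\Phi_0(\emptyset))$. By Golden–Thompson,
$$\begin{aligned}
\frac d{ds}E\operatorname{tr}e^{H_s}
&=E\int\big\{\theta n'\operatorname{tr}(e^{H_s}J_x)+n\operatorname{tr}(e^{H_s-\theta J_x}-e^{H_s})\big\}dx\\
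&\le E\int\operatorname{tr}\big(e^{H_s}\{n'\theta J_x-n(I-e^{-\theta J_x})\}\big)dx .
\end{aligned}$$
The spectrum of $\theta J_x$ lies in $[0,n/(2n')]$. The inequality $n'y\le n(1-e^{-y})$ holds at both ends of this interval, hence throughout by concavity. So the derivative is nonpositive, and $H_0=0$. $\square$

The next estimate is weak, but requires no convexity. It uses random periodization, an idea taken from Nazarov (1994), followed by repeated correction of residuals as in Krieg (2019).

**(4.3) LEMMA.** Let $k\ge L\ge2$ and $|A|\le k$. Suppose that $A$ lies in a cube with at most $k/L$ integers on each side, or that $d=1$ and $A$ lies among at most $k$ consecutive integers. Then
$$E\,\mathcal N\big(T_A(\eta_{216k}),ke^{-2L}\big)\le CkL^{-12}.$$

PROOF. *Step 1: partition of $A$.* Choose a prime $p\in[k/L,2k/L]$. A vector $\gamma\in(\mathbb Z/p)^d$ divides $A$ into classes $A_c=\{a:a\cdot\gamma\equiv c\}$.

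Under the first hypothesis, distinct elements of $A$ are distinct modulo $p$. For uniformly random $\gamma$, each pair then shares a class with probability $1/p$, so
$$E\sum_c(|A_c|-|A|/p)^2\le k .$$
Since $|A|/p\le L$, there is a $\gamma$ for which the classes with more than $2L$ elements contain at most $2k/L$ elements in all. Under the second hypothesis $\gamma=1$ has this property. Fix such a $\gamma$.

*Step 2: a determinant bound.* Let $\Psi(\eta)=\log\det(e^{-2L}I+T_A(\eta)/k)$. By Hadamard's inequality, adding several points increases $\Psi$ by at most the sum of the increases they cause separately.

Superpose $\eta_{8ks}$ and an independent Poisson process, of intensity $8k(1-s)/p$, of clusters $\{x+j\gamma/p:0\le j<p\}$. The preceding inequality shows that the derivative of $E\Psi$ in $s$ is nonnegative. At $s=0$ the matrix is block diagonal, and therefore
$$E\Psi(\eta_{8k})\ge\sum_cE\log\det\Big(e^{-2L}I+\frac pk\,T_{A_c}(\eta_{8k/p})\Big).$$

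Each logarithm on the right is at least $-2L|A_c|$. Since $8k/p\ge4L$, Chebyshev's inequality shows that there are at least $2L$ points with probability at least $1-1/L$.

For $|A_c|$ independent uniform points, $\det[e(a\cdot x_i)]$ is a nonzero trigonometric polynomial with integer coefficients. Jensen's formula, applied to one variable at a time, gives $E\log|\det|\ge0$ (Mahler's bound). So a class with $|A_c|\le2L$ contributes at least $-|A_c|(\log L+2)$, and
$$E\Psi(\eta_{8k})\ge-k(\log L+6).$$

Let $U=T_A(\eta_{8k})/k$, and let $\Pi$ be its spectral projection for $[0,e^{-L}]$. Then $\Psi\le\operatorname{tr}U-(L-\log2)\operatorname{tr}\Pi$ and $E\operatorname{tr}U\le8k$. Hence
$$\delta:=k^{-1}E\operatorname{tr}\Pi\le\min(1,CL^{-1/2}).$$

*Step 3: amplification.* Let $U'=T_A(\eta_k)/k$ be independent of $U$. For diagonal $M$,
$$E[(I-U')M(I-U')]=k^{-1}(\operatorname{tr}M)I .$$
Thus $Q=(I-U')\Pi$ satisfies $E[QQ^*]=\delta I$.

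Take 24 independent copies, and let $\Theta$ be the spectral projection of $\sum_i(U_i+U_i')$ for $[0,e^{-2L}]$. We must bound $E\operatorname{tr}\Theta$. In operator norm,
$$\|(U_i')^{1/2}\Theta\|\le e^{-L},\qquad\|(I-\Pi_i)\Theta\|\le e^{-L/2}.$$
Multiply the telescoping identity
$$I=Q_{24}\cdots Q_1+\sum_iQ_{24}\cdots Q_{i+1}\{U_i'+(I-U_i')(I-\Pi_i)\}$$
on the right by $\Theta$.

By independence, $Q_{24}\cdots Q_1$ has mean squared Hilbert–Schmidt norm at most $k\delta^{24}$. For $Q_{24}\cdots Q_{i+1}(U_i')^{1/2}$ and $Q_{24}\cdots Q_{i+1}(I-U_i')$ the corresponding bound is $k$. Minkowski's inequality now gives
$$(E\operatorname{tr}\Theta)^{1/2}\le k^{1/2}(\delta^{12}+48e^{-L/2}).\qquad\square$$

## 5. Small eigenvalues.

One additional sample can change $T_A^{-1}$ enormously, so Lemma (4.2) is of no direct use. However, multiplying by a polynomial that vanishes at the new sample makes that sample irrelevant, at the price of slightly enlarging $A$. This is the role of the error locator in Welch/Berlekamp (1986). Averaging over the number of such multiplications will produce a function with increments at most $1/m$.

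Say that $B\subset A$ is a *$(t,m)$-layer* of $A$ if it is a union of progressions $b,b+t,\dots,b+(m-1)t$ on distinct lines $b+\mathbb Zt$, and none of the points $b-t,b-2t,\dots$ belongs to $A$.

**(5.1) PROPOSITION.** Let $B$ be a $(t,m)$-layer of $A$, and let $A'=A+\{0,t,\dots,mt\}$. Let $n\ge2n'>0$ and $\lambda,\kappa,\mu>0$. There is a deterministic set $X\subset B$ with
$$(5.2)\qquad|X|\le4m\big\{E\,\mathcal N(T_{A'}(\eta_{n'}),\mu)+64^m|A'|\kappa/\mu\big\},$$
and a random subspace of $\mathbb C^A$, of expected codimension at most $|B|e^{-mn/(8n')}$, on which
$$(5.3)\qquad\kappa\|g_{B\setminus X}\|^2\le\lambda\|g\|^2+\sum_{x\in\eta_n}|g(x)|^2 .$$

PROOF. *Step 1: removing one sample.* Let $A^{(i)}=A+\{0,t,\dots,it\}$, and let $\Gamma_i(\eta)$ be the $B\times B$ block of $(\lambda I+T_{A^{(i)}}(\eta))^{-1}$. Then
$$w^*\Gamma_i(\eta)w=\max_{0\ne g\in\mathbb C^{A^{(i)}}}\frac{|w^*g_B|^2}{\lambda\|g\|^2+\sum_{y\in\eta}|g(y)|^2}.$$

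Given $x$, put $\zeta=e(-t\cdot x)$ and $q(y)=(1-\zeta e(t\cdot y))/2$. Then $|q|\le1$, $q(x)=0$ and $qg\in\mathbb C^{A^{(i+1)}}$. So the denominator for $qg$ and $\eta+x$ does not exceed that for $g$ and $\eta$.

Let $Z$ be the forward shift along the progressions of $B$, so that $Z^m=0$. Because $B$ is a layer, $(qg)_B=\frac12(I-\zeta Z)g_B$. Inverting and using Cauchy–Schwarz,
$$|w^*g_B|^2\le8\sum_{j<m}2^j|w^*Z^j(qg)_B|^2 .$$
Hence $\Gamma_i(\eta)\le\mathcal T\Gamma_{i+1}(\eta+x)$, where
$$\mathcal TM=8\sum_{j<m}2^jZ^jMZ^{*j}.$$
The map $\mathcal T$ preserves order and does not depend on $x$. The matrices $\hat\Gamma_i=\mathcal T^i\Gamma_i$ therefore satisfy
$$(5.4)\qquad\hat\Gamma_i(\eta+x)\le\hat\Gamma_i(\eta)\le\hat\Gamma_{i+1}(\eta+x).$$
Moreover $\mathcal T^mM=\sum_{j<m}c_jZ^jMZ^{*j}$, with $c_j=8^m2^j\binom{m+j-1}{j}\le64^m$.

*Step 2: reweighting.* We next rescale the coordinates, much as in Cohen et al. (2015). Let $\varphi(M)=M(I+M)^{-1}$, which preserves the order of nonnegative matrices. For $u\in(-\infty,\log\kappa]^B$ put $\rho=\operatorname{diag}(e^{u_b/2})$, and choose $u$ to maximize
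$$\tfrac14\sum_bu_b-E\log\det\big(I+\rho\hat\Gamma_m(\eta_{n'})\rho\big).$$
The maximum exists because this expression tends to $-\infty$ when any $u_b$ does.

Let $\bar F=E\varphi(\rho\hat\Gamma_m(\eta_{n'})\rho)$. Conjugation by a translation multiplies $Z$ by a scalar of modulus one, so it commutes with $\mathcal T$, and $\bar F$ is diagonal. The partial derivative in $u_b$ is $\frac14-\bar F_{bb}$. Therefore $\bar F\le I/4$, and $\bar F_{bb}=1/4$ on
$$X=\{b:u_b<\log\kappa\}.$$

The function $\operatorname{tr}\varphi$ is subadditive on nonnegative matrices, and does not increase under $M\mapsto VMV^*$ when $\|V\|\le1$. Consequently
$$|X|/4\le\operatorname{tr}\bar F\le m\,E\operatorname{tr}\varphi\big(64^m\kappa(\lambda I+T_{A'}(\eta_{n'}))^{-1}\big).$$
Since $\varphi(y)\le\min(1,y)$, this gives (5.2).

*Step 3: concentration.* Put
$$F=\frac1m\sum_{i=0}^{m-1}\varphi(\rho\hat\Gamma_i\rho).$$
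By (5.4) and telescoping, $0\le F(\eta)-F(\eta+x)\le I/m$. Also
$$\varphi(\rho\Gamma_0\rho)\le F\le\varphi(\rho\hat\Gamma_m\rho),$$
so that $EF(\eta_{n'})\le I/4$.

Thus $F(\eta_n)-EF(\eta_{n'})$ has at least as many eigenvalues $\ge1/4$ as $\rho\Gamma_0(\eta_n)\rho$ has eigenvalues $\ge1$. By Lemma (4.2), the expected number of the latter is at most $|B|e^{-mn/(8n')}$.

The nonzero eigenvalues of $\rho\Gamma_0\rho$ are the squared singular values of $g\mapsto\rho g_B$ when $\mathbb C^A$ carries the quadratic form on the right of (5.3). Since $\rho^2=\kappa$ off $X$, the result follows. $\square$

Call a band *elementary* if $\Xi$ is a finite disjoint union of cubes on each of which $b$ and $\ell$ are constant. Put $C_0=2\cdot10^6$.

**(5.5) THEOREM.** There is an absolute constant $m_0$ with the following property. Let $S_0$ be an elementary band, let $\vartheta\ge3\|S_0\|>0$, and set
$$A=rS_0\cap\mathbb Z^d,\qquad k=\vartheta r^d,\qquad n=C_0k .$$
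If $m=2^J\ge m_0$, then for all sufficiently large $r$ we have $|A|\le k$ and
$$E\,\mathcal N\big(T_A(\eta_n),ke^{-9m}\big)\le ke^{-54m}.$$

PROOF. *Step 1: strands.* Let $\bar\ell=\|S_0\|/|\Xi|$ and $t=(\lceil2r\bar\ell/m\rceil,0,\dots,0)$. Each line $a+\mathbb Zt$ that meets $A$ does so in a progression, which we call a strand. Index the elements of strand $\omega$ by $0\le i<\ell_\omega$.

A strand in a section of length $\ell$ has $\ell_\omega\le m\ell/(2\bar\ell)+2$. Summing over sections, for $m\ge4$ and large $r$,
$$(5.6)\qquad\#\{\omega\}\le k/m,\qquad\sum\ell_\omega^2\le km .$$
In particular $|A|\le k$.

*Step 2: removal of layers.* We construct deterministic sets $A=A_0\supset A_1\supset\dots\supset A_J$. Some strands will be *frozen*, after which nothing more is removed from them. At the outset freeze those with $\ell_\omega>m^2$.

Let $y_j=m(2^j-1)$ and $m_j=m2^{-j}$. At stage $j$ a strand is *live* if it is not frozen and $\ell_\omega>y_j$. The set $A_j$ consists of the positions $i\ge y_j$ of the live strands, together with what remains of the frozen ones.

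Let $B_j$ consist of the positions $y_j\le i<y_{j+1}$ on the live strands, prolonging short strands as necessary. Then $B_j$ is a $(4^jt,m_j)$-layer of $A_j\cup B_j$. If $B_j$ is empty the stage is skipped. Otherwise apply (5.1) with $\lambda=ke^{-9m}$ and
$$k_j=16k2^{-j},\qquad n'=216k_j,\qquad\mu_j=k_je^{-2\sqrt m},\qquad\kappa_j=\mu_j64^{-m_j}m^{-6}.$$
Freeze the strands whose prolongations meet the resulting set $X_j$. Delete $B_j$ from the other live strands to obtain $A_{j+1}$.

We show by induction that $|X_j|\le k/m^4$. Suppose this holds at the earlier stages. Then (5.6) gives at most $2k/m^3$ frozen strands, with at most $2k/m$ elements. It also gives at most $4k/(m4^j)$ live strands, with at most $2k2^{-j}$ elements.

The enlarged set $A_j'$ of (5.1) prolongs each of these strands by at most $2m2^j$ positions. Hence
$$|A_j'|\le\frac{2k}{2^j}+\frac{2k}m+2m2^j\Big(\frac{4k}{m4^j}+\frac{2k}{m^3}\Big)\le k_j .$$

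Lemma (4.3) applies to $A_j'$, with $k_j$ and $L=\sqrt m$, when $r$ is large. For $d\ge2$ this is because $A_j'$ has diameter $O(r)$ while $k_j$ is of order $r^d$. For $d=1$ all $\ell_\omega\le m$, so only stage $0$ occurs, and $A_0'$ lies in an interval of length $3k$. Now (5.2) gives
$$|X_j|\le Ckm^{-5}\le km^{-4},$$
which completes the induction. The same counts give $|A_J|\le4k/m$.

*Step 3: counting conditions.* For $g\in\mathbb C^A$ let $g^j=g_{A_j}$ and $h^j=g^j-g^{j+1}$, extended by zero. Impose the following linear conditions on $g$:

- each $g^j$ lies in the subspace supplied by (5.1) at stage $j$;
- each $h^j$ is orthogonal to the eigenvectors of $T_A(\eta_n)$ with eigenvalues above $mn$;
- $g^J$ is orthogonal to the eigenvectors of $T_{A_J}(\eta_n)$ with eigenvalues at most $n/2$.

At every stage $m_jn/(8n')=C_0m/27648\ge72m$. By (4.1), the expected number of conditions is therefore at most
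$$16Jke^{-72m}+Jke^{-(m-2)C_0}+ke^{-C_0m/32}\le ke^{-54m}.$$

It remains to show that no unit vector satisfying the conditions has $\sum_{\eta_n}|g(x)|^2\le\lambda$. Suppose one does, and put
$$\varepsilon_j^2=\lambda+\sum_{x\in\eta_n}|g^j(x)|^2 .$$
Then $\varepsilon_0^2\le2\lambda$, and the conditions give
$$\|h^j\|\le\varepsilon_j/\sqrt{\kappa_j},\qquad\varepsilon_{j+1}\le\big(1+\sqrt{mn/\kappa_j}\big)\varepsilon_j,\qquad\|g^J\|\le\varepsilon_J\sqrt{2/n}.$$
We have $1+\sqrt{mn/\kappa_j}\le8^{m_j}e^{C\sqrt m}$ and $\sum m_j\le2m$. Therefore
$$1\le\|g^J\|+\sum_j\|h^j\|\le(J+2)\,64^m\,e^{CJ\sqrt m}\,e^{-9m/2}.$$
Since $\log64<9/2$, this is impossible for $m\ge m_0$. $\square$

## 6. Linear state estimation.

The estimator is regularized least squares on a large cube.

PROOF OF THEOREM (3.1). The case $\|S\|=0$ is trivial. Put $C_1=4C_0$, and suppose first that $\nu=C_1\|S\|$.

Approximate $1_\Xi$ in $L^1$, $\ell1_\Xi$ in $L^2$ and $b$ in measure by step functions. This produces elementary bands $S_0$ with $\|S_0\|\le\frac43\|S\|$ and with $\int_{S\setminus S_0}f$ arbitrarily small. Fix one of them, and fix $0<\lambda<1$.

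Identify the cube $[0,r)^d$ with the torus by scaling. The points of $N$ in the cube become $\eta_n$, where $n=\nu r^d$. Put
$$k=n/C_0,\qquad A=rS_0\cap\mathbb Z^d,\qquad T=T_A(\eta_n),\qquad G=(T+\lambda kI)^{-1}.$$

Apply (5.5) for the finitely many powers of two from $m_0$ up to the first with $e^{-9m}\le\lambda$. An eigenvalue of $T/k$ in $(e^{-18m},e^{-9m}]$ contributes at most $e^{36m}$ to $k^2\operatorname{tr}G^2$, and no eigenvalue contributes more than $\lambda^{-2}$. Hence for all large $r$,
$$(6.1)\qquad E\operatorname{tr}G^2\le C/k,$$
with $C$ independent of $\lambda$, $S_0$ and $d$.

For a square integrable function $y$ on the torus, define the polynomial
$$\hat y=G\sum_{x\in\eta_n}v_x\,y(x).$$
The quadratic form $E\|y-\hat y\|^2$ is bounded and translation invariant. It therefore equals $\sum_a\beta_a|y_a|^2$, where $\beta_a$ is its value at $y=e(a\cdot x)$.

For $a\in A$ the error is the $a$th column of $\lambda kG$. Thus
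$$(6.2)\qquad\beta_a\le1,\qquad\sum_{a\in A}\beta_a\le C\lambda^2k .$$
For $a\notin A$, the bound $\|G\|\le1/(\lambda k)$ gives $\beta_a\le1+C_0\lambda^{-2}$.

On average these last coefficients are much smaller. Let $q_a\ge0$, $a\notin A$, be summable. Let $V$ be the matrix with rows $v_x^*$, and let $M$ have entries $\sum_aq_ae(a\cdot(x-x'))$ for $x,x'\in\eta_n$. Then
$$\sum q_a(\beta_a-1)=E\operatorname{tr}(VG^2V^*M).$$
Moreover
$$\operatorname{tr}\big[(VG^2V^*)^2\big]\le\operatorname{tr}G^2,\qquad E\operatorname{tr}M^2=n\Big(\sum q_a\Big)^2+n^2\sum q_a^2 .$$
By Cauchy–Schwarz and (6.1),
$$(6.3)\qquad\sum_{a\notin A}q_a\beta_a\le C\Big\{\sum q_a+\Big(n\sum q_a^2\Big)^{1/2}\Big\}.$$
Measurement errors add $\sigma^2E\operatorname{tr}(TG^2)\le\sigma^2E\operatorname{tr}G\le C\sigma^2$.

Now take $y(x)=Y(rx)$. At each point of the cube the real part of $\hat y$ is a linear estimator, and the optimal error is the same at every point. So
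$$D_\nu(\sigma)\le\sum_a\beta_aE|y_a|^2+C\sigma^2 .$$

Write $q_a(f)$ for the integral of $f$ over $(a+[0,1)^d)/r$. With $\operatorname{sinc}s=\sin(\pi s)/(\pi s)$,
$$E|y_a|^2=\int f(\xi)\prod_i\operatorname{sinc}^2(r\xi_i-a_i)\,d\xi,$$
and $\sum_a\big|E|y_a|^2-q_a(f)\big|\to0$ as $r\to\infty$. Indeed, both sequences are positive, mass preserving linear functions of $f$. It thus suffices to consider continuous, compactly supported $f$, for which the claim follows from the theorems of Fejér and Scheffé. Since the $\beta_a$ are bounded for fixed $\lambda$, we may replace $E|y_a|^2$ by $q_a(f)$.

On $A$, use (6.2) and $q_a(f)\le ur^{-d}+q_a((f-u)_+)$, with $u>0$ arbitrary. Off $A$, apply (6.3) to $q_a(f1_{S^c})$ and the crude bound on $\beta_a$ to $q_a(f1_S)$. Letting $r\to\infty$ gives
$$\begin{aligned}
D_\nu(\sigma)\le{}&C\Big\{\int_{S^c}f+\Big(\nu\int_{S^c}f^2\Big)^{1/2}+\sigma^2\Big\}\\
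&+C\lambda^{-2}\int_{S\setminus S_0}f+Cu\nu\lambda^2+\int(f-u)_+ .
\end{aligned}$$
The second line disappears when we let $S_0$ approach $S$, then $\lambda\to0$, then $u\to\infty$. This proves the theorem for $\nu=C_1\|S\|$.

For larger $\nu$, extract from $N$ by independent marking $j=\lfloor\nu/(C_1\|S\|)\rfloor$ disjoint Poisson processes of intensity $C_1\|S\|$, and average their estimators. The bound on the error due to $f$ is preserved by convexity. The contributions of the measurement errors are uncorrelated, so their variance is divided by $j$. $\square$
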